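# The Exact Efficiency Limit of Sparse Transfer Calibrated Prediction Powered Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer calibrated prediction-powered inference (TC-PPI) estimates a mean from $n$ gold labels and $N$ unlabeled points, after adding a sparse linear correction in $p$ features to a source predictor. It is known to be minimax optimal when all labels are equally noisy. We determine exactly how far it can be improved when the noise variance $\sigma^2$ depends on the source score. Let $p/(n+N)\to\gamma$, and let the sparsity be of larger order than $\sqrt{\min(p,n+N)}$ but small enough for the correction to be learned. Near the standard Gaussian design, the noise term of the minimax risk is $v/n$, where for $\gamma\le1$
$$\mathbb E\,\frac{\sigma^2-v}{(1-\gamma)\sigma^2+\gamma v}=0 .$$
The solution rises from the harmonic mean of $\sigma^2$ at $\gamma=0$ to its arithmetic mean, the constant of TC-PPI, at $\gamma=1$. The minimax constant stays there for $\gamma>1$. Thus TC-PPI can be beaten by an arbitrarily large factor when there are more covariate vectors than features, and cannot be beaten to first order otherwise.

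## 1 Introduction

Gold-standard labels are often scarce, while unlabeled covariates and model predictions are plentiful. Prediction-powered inference (PPI) averages the predictions over the unlabeled data and uses the labels to remove their bias (Angelopoulos et al., 2023). It is closely related to semi-supervised mean estimation (Zhang et al., 2019; Zhang & Bradic, 2022).

When the predictor comes from another domain, Vadlamani et al. (2026) first calibrate it on the gold data. For an $s$-sparse linear correction, their Theorem 4 shows that the TC-Cross-PPI++ estimator has mean squared error
$$\frac{\mathbb E\varepsilon^2}{n}+\frac{V_t}{n+N}+O\Big(\frac{s\log p}{n^2}\Big).\tag{1}$$
Here $\varepsilon$ is the label noise and $V_t$ is the variance of the target regression function. Their Theorem 5 gives a matching lower bound on a Gaussian class with constant noise variance.

The upper bound does not need constant variance, but the lower bound does. In applications, some labels are much less noisy than others, and the source score often indicates which. In fixed dimension, inverse-variance weighting then lowers the leading term of (1). We ask how much of this gain survives in high dimension.

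**Core Methodology.** Call the $M=n+N$ covariate vectors the *pool*. We find the minimum-variance weights on the pool that leave all of its feature means unchanged, and use them in the rectification step. The resulting estimator is exactly unbiased, and it replaces $\mathbb E\varepsilon^2$ by a computable *pool variance* $\widehat V_M$ (Theorem 1). Our main result is that no estimator has a smaller constant (Theorem 2). We then evaluate this constant at the design of Vadlamani et al. (Theorem 3).

**Key Differentiators.** The bound is *exact in its leading constant* and applies to *all estimators*. It is the classical efficiency bound of the linear model, evaluated at the *empirical distribution of the pool*. When $p$ is comparable to $M$, this differs from its population value. Unlabeled data therefore *continue to matter after $N\gg n$*, although the term $V_t/M$ is then negligible.

The two ends of our curve are classical. The arithmetic mean is the efficiency bound for an unrestricted regression function (Robins et al., 1994; see Lee & Kim, 2026, for PPI). Inverse-variance weighting is efficient under a fixed-dimensional regression model (Chamberlain, 1987; Dai & Müller, 2019). High-dimensional efficiency results cover sparsity below the square root of the sample size (Janková & van de Geer, 2018), or a known or structured design (Bellec & Zhang, 2022).

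In a randomized-trial analogue of our problem, Wager et al. (2016) remark that inverse-variance weighting could improve their cross-fitted estimator. For the mean, we show when such an improvement exists. Lower bounds that couple the regression function with an unknown design appear in Robins et al. (2009), Cai & Guo (2017) and Javanmard & Montanari (2018). We borrow that idea. Those results identify rates, whereas our rate is always $1/n$ and the constant is at issue.

Our weights are of the calibration type of Deville & Särndal (1992) and Athey et al. (2018). Those authors balance the labeled sample, which cannot be done exactly when $p>n$.

## 2 Transfer calibration and pool-balanced rectification

**Sparse Calibration under Unequal Noise.** Write $W=(S,X)$, where $S\in\mathbb R$ is the source prediction and $X\in\mathbb R^p$ holds the features, and put $x=(1,X)$. We observe i.i.d. covariates $W_1,\dots,W_M$ and the labels $Y_1,\dots,Y_n$. The model is
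$$Y=f_t(W)+\varepsilon,\qquad f_t(W)=S+x^\top\beta,\qquad \mathbb E[e^{\lambda\varepsilon}\mid W]\le e^{\lambda^2\sigma^2(S)/2}\quad(\lambda\in\mathbb R).\tag{2}$$
The function $\sigma^2(\cdot)$ is known and takes values in $[\kappa^{-1},\kappa]$ for a constant $\kappa$. The noise thus has conditional mean zero and conditional variance at most $\sigma^2(S)$, with equality for $N(0,\sigma^2(S))$ noise. The target is $\theta=\mathbb EY$. We write $V_t=\operatorname{Var}f_t(W)$ and $\sigma_j=\sigma(S_j)$.

**Assumption 1.** We have $\|\beta\|_0\le s$, $\|\beta\|_2\le\kappa$, $\mathbb ES^2<\infty$, $\mathbb Exx^\top\succeq\kappa^{-1}I$, and $\|x^\top b\|_{\psi_2}\le\kappa\|b\|_2$ for all $b$.

**Balancing the Pool against Itself.** Define
$$\widehat V_M=\min\Big\{\frac1M\sum_{j=1}^M w_j^2\sigma_j^2:\ \sum_{j=1}^M w_jx_j=\sum_{j=1}^M x_j\Big\}.\tag{3}$$
Let $\bar x=M^{-1}\sum_jx_j$ and $\widehat J=M^{-1}\sum_jx_jx_j^\top/\sigma_j^2$. The minimizer is $w_j=x_j^\top\widehat J^{+}\bar x/\sigma_j^2$, where $+$ denotes the pseudoinverse, and
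$$\widehat V_M=\bar x^\top\widehat J^{+}\bar x=\max_b\{2\bar x^\top b-b^\top\widehat Jb\}.\tag{4}$$
Unit weights are feasible, so $\widehat V_M\le M^{-1}\sum_j\sigma_j^2$. Equality holds if $\sigma$ is constant or if the $x_j$ are linearly independent.

**Calibration and Rectification.** Set aside $n_1$ gold points and fit the lasso of $Y-S$ on $x$, with penalty a large constant times $\sqrt{\log(pn)/n_1}$. Project the result onto the ball of radius $\kappa$ to obtain $\widehat\beta$. Under Assumption 1, standard lasso theory (Bickel et al., 2009; Rudelson & Zhou, 2013) gives
$$r:=\mathbb E\|\widehat\beta-\beta\|_2^2\le C\,\frac{s\log(pn)}{n_1}.\tag{5}$$
The other $n_2=n-n_1$ gold points and the unlabeled points form a pool of size $M_2=n_2+N$. Index it with the gold points first and compute its weights from (3). With $\widehat f_t=S+x^\top\widehat\beta$, the *pool-balanced estimator* is
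$$\widehat\theta_{\rm PB}=\frac1{M_2}\sum_{j=1}^{M_2}\widehat f_t(W_j)+\frac1{n_2}\sum_{i=1}^{n_2}w_i\{Y_i-\widehat f_t(W_i)\}.$$

**Theorem 1 (Nonasymptotic MSE bound).** *Under (2) and Assumption 1, with $n_2,N\ge1$, the estimator $\widehat\theta_{\rm PB}$ is unbiased and*
$$\operatorname{MSE}(\widehat\theta_{\rm PB})\le\frac{\mathbb E\widehat V_{M_2}}{n_2}+\frac{V_t}{M_2}+C\,\frac{N\log M_2}{n_2M_2}\,r .$$

**Remark 1 (Comparison with TC-Cross-PPI++).** The bound has the form of (1), with the pool variance in place of $\mathbb E\varepsilon^2$. Unbiasedness requires a linear correction, but neither sparsity nor correct variances. Working variances within a factor $c$ of the truth inflate the first term by at most $c^2$. TC-Cross-PPI++ remains unbiased for nonlinear corrections, and $\widehat\theta_{\rm PB}$ does not. Our comparison takes place in the linear model, where the optimality of TC-Cross-PPI++ was established.

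## 3 Exact efficiency bound and minimax optimality

**Local Classes.** Fix a centre $(P_0,\beta^0)$, which may depend on $n$. Under the design $P_0$, let $\|S\|_{\psi_2}\le\kappa$ and
$$X\mid S\sim N(\mu_0(S),\Sigma_0(S)),\qquad\|\mu_0(S)\|_2\le\kappa,\qquad\kappa^{-1}I\preceq\Sigma_0(S)\preceq\kappa I.$$
Let $\|\beta^0\|_0\le s/2$ and $\|\beta^0\|_2\le\kappa$. For $0<\eta\le1/(2\kappa)$, the class $\mathcal G_\eta$ consists of the laws $F$ of $(W,Y)$ that satisfy (2) and the following conditions.

- The law of $S$ has $\chi^2$-divergence at most $\eta^2$ from its law under $P_0$.
- $X\mid S\sim N(\mu(S),\Sigma(S))$, with $\|\mu(S)-\mu_0(S)\|_2\le\eta$ and $\|\Sigma(S)-\Sigma_0(S)\|_{\rm op}\le\eta$.
- $\|\beta\|_0\le s$ and $\|\beta-\beta^0\|_2\le\eta$.

These laws satisfy Assumption 1 with a larger constant. We let $n\to\infty$ with
$$\frac pM\to\gamma\in[0,\infty],\qquad\frac{s}{\sqrt{\min(p,M)}}\to\infty,\qquad\frac{s\log(pn)\log M}{n}\to0.\tag{6}$$
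One example is $N=n^{3/2}$, $p\asymp N$ and $s=n^{4/5}$. Choose $n_1=o(n)$ with $s\log(pn)\log M=o(n_1)$.

**Theorem 2 (The pool variance is the efficiency bound).** *Assume (6) with $\gamma\ne1$. For every sequence of centres and every fixed $\eta$,*
$$\inf_{\widehat\theta}\ \sup_{F\in\mathcal G_\eta}\Big\{n\,\mathbb E_F(\widehat\theta-\theta)^2-\mathbb E_F\widehat V_M-\frac nM V_t(F)\Big\}\longrightarrow0 .$$
*The infimum is over all measurable estimators, including those that know the centre. The limit is attained by $\widehat\theta_{\rm PB}$, which does not use the centre.*

The lower bound rests on the following idea. If $\beta$ could depend on the pool, the hardest perturbation would point along $\widehat J^{+}\bar x$, by (4). That direction is dense and depends on the data, so it is not allowed. We instead draw the design at random and let $\beta$ depend on the design, so that its *posterior mean given the pool* points along this direction. We then show that the labels reveal nothing beyond this posterior mean.

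**The Gaussian Transfer Design.** Now take the centre from the lower-bound class of Vadlamani et al. That is, $S\sim N(\mu_s,V_s)$ and $X\sim N(0,I_p)$ are independent, and the slope part of $\beta^0$ has squared norm $V_\delta$. The quantities $\mu_s,V_s,V_\delta$ and the function $\sigma$ are fixed. For $\gamma\in[0,1]$, let $v(\gamma)$ be the unique positive root of
$$\Psi(v,\gamma):=\mathbb E_{P_0}\,\frac{\sigma^2(S)-v}{(1-\gamma)\sigma^2(S)+\gamma v}=0.\tag{7}$$
Put $v(\gamma)=v(1)$ for $\gamma>1$. Equation (7) has the form of the effective-medium equation of Bruggeman (1935).

**Theorem 3 (Exact minimax risk).** *Assume (6), with any $\gamma\in[0,\infty]$. At the Gaussian transfer design,*
$$\lim_{\eta\to0}\ \limsup_{n\to\infty}\Big|\,n\inf_{\widehat\theta}\sup_{F\in\mathcal G_\eta}\mathbb E_F(\widehat\theta-\theta)^2-v(\gamma)-\frac{n}{n+N}(V_s+V_\delta)\Big|=0 .$$
*The function $v$ is continuous, with $v(0)=1/\mathbb E\sigma^{-2}(S)$ and $v(1)=\mathbb E\sigma^2(S)$. It is strictly increasing on $[0,1]$ unless $\sigma(S)$ is almost surely constant.*

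**Corollary 1 (When TC-Cross-PPI++ is optimal).** *In the setting of Theorem 3, consider TC-Cross-PPI++ with a fixed number of folds, the lasso above, and power parameter $N/M$. It attains the limiting minimax risk if and only if $\gamma\ge1$ or $\sigma(S)$ is almost surely constant.*

**Remark 2 (Size of the gain).** Let $\sigma^2$ equal $1$ or $100$ with equal probability. TC-Cross-PPI++ has constant $50.5$ for every $\gamma$, while the optimal constant is as follows.

| $p/(n+N)$ | $0$ | $1/4$ | $1/2$ | $3/4$ | $\ge1$ |
|---|---|---|---|---|---|
| $v$ | 1.98 | 2.89 | 10 | 34.6 | 50.5 |

More generally, if $\sigma^2=1$ with probability $q>\gamma$, then (7) gives $v(\gamma)\le(1-\gamma)/(q-\gamma)$, however noisy the other labels are. When $N\gg n$, the possible gain is therefore unbounded for every $\gamma<1$.

**Remark 3 (The sparsity condition).** For $\gamma>0$, the lower limit on $s$ in (6) is needed up to a logarithm. Suppose instead that $s\log(pn)=o(\sqrt M)$. As in Athey et al. (2018), allow each feature mean in (3) to change by $C\sqrt{\log(pn)/M}$. By Bernstein's inequality, the population weights $x^\top(\mathbb E\widehat J)^{-1}\mathbb Ex/\sigma^2(S)$ are then feasible with probability tending to one. If $\widehat\beta$ is cut to its $s$ largest entries, the imbalance adds an error with mean square $O(s^2\log^2(pn)/(Mn_1))$. This is $o(1/n)$ when $n_1/n\to0$ slowly, so $v(0)$ is attained for every $\gamma$.

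## 4 Concluding Remarks

In the regime (6), a sparse linear correction improves first-order efficiency only through the linear constraints that it places on the observed pool. Once $p\ge n+N$ there are none, and the model-free variance of TC-Cross-PPI++ is optimal. Below that threshold, pool balancing recovers all of the available gain.

We have not determined the constant for $\sqrt M/\log(pn)\lesssim s\lesssim\sqrt M$. The case $\gamma=1$ is settled only at the Gaussian transfer design. Finally, the lower bound uses two-point noise, which (2) allows. We prove it for exactly Gaussian noise only when $N=O(n)$ (Remark 4).

## A Nonasymptotic upper bound and the pool variance

Throughout, $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. Constants $c,C$ never depend on $n$.

### A.1 Proof of Theorem 1

Let $e_j=x_j^\top(\widehat\beta-\beta)$. The constraint in (3) gives $\sum_je_j=\sum_jw_je_j$. Hence
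$$\widehat\theta_{\rm PB}-\theta=\Big[\frac1{M_2}\sum_{j}f_t(W_j)-\theta\Big]+\frac1{n_2}\sum_{i\le n_2}w_i\varepsilon_i+\Big[\frac1{M_2}\sum_jw_je_j-\frac1{n_2}\sum_{i\le n_2}w_ie_i\Big].$$
The second term has mean zero given $\widehat\beta$ and all covariates. Given $\widehat\beta$ and the unordered pool, the first term is fixed. Under the same conditioning the gold points are a simple random sample from the pool. Since the weights are permutation equivariant, the third term then has mean zero. The three terms are therefore centred and uncorrelated.

The first has variance $V_t/M_2$. By exchangeability, the second has variance at most $\mathbb E[w_1^2\sigma_1^2]/n_2=\mathbb E\widehat V_{M_2}/n_2$. By the variance formula for simple random sampling, the third has variance at most
$$\frac{N}{n_2(M_2-1)}\,\mathbb E\Big[\max_je_j^2\cdot\frac1{M_2}\sum_jw_j^2\Big].$$
Here $M_2^{-1}\sum_jw_j^2\le\kappa\widehat V_{M_2}\le\kappa^2$. Since $\widehat\beta$ is independent of this pool, $\mathbb E\max_je_j^2\le Cr\log M_2$. ∎

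### A.2 The spectrum of the pool

In the rest of Appendices A and B, fix $d\le p+1$ with $d/M\to\gamma'<\infty$. The vector $x$ now denotes the first $d$ coordinates of $(1,X)$. We compute $\bar x$, $\widehat J$ and the pool variance $\widehat V^{(d)}$ from these coordinates. For $\tau>0$, put
$$g=(\widehat J+\tau I)^{-1}\bar x,\qquad\widehat V_\tau=\bar x^\top g .$$
The following inequalities always hold:
$$\|\bar x\|^2\le\kappa\|\widehat J\|,\qquad\tau\|g\|^2\le\widehat V_\tau\le\widehat V^{(d)}\le\kappa,\qquad2\bar x^\top g-g^\top\widehat Jg\ge\widehat V_\tau.\tag{8}$$

**Lemma 1.** *The following hold uniformly over $\mathcal G_\eta$.*

*(i) There is $C_1$ such that $\mathbb E[(1+\|\widehat J\|)^k\mathbf 1\{\|\widehat J\|>C_1\}]\to0$ for every $k$.*

*(ii) If $\gamma'\ne1$, then with probability tending to one $\widehat J$ has rank $\min(d,M)$ and its nonzero eigenvalues are at least $c>0$. Consequently $\mathbb E\widehat V^{(d)}\le\mathbb E\widehat V_\tau+C\tau+o(1)$.*

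*Proof.* Condition on $\mathbf S=(S_1,\dots,S_M)$ and let $\mathbf X$ have rows $x_j^\top$. Its mean has Frobenius norm at most $C\sqrt M$. Its centred rows are independent Gaussian vectors with covariances at most $CI$. The usual net argument gives $\|\mathbf X\|\le C(\sqrt M+u)$ with probability at least $1-2e^{-u^2}$. This proves (i). For (ii), work on the event $\|\mathbf X\|\le C\sqrt M$.

Let $\gamma'<1$, and write a unit vector as $b=(b_0,b_1)$, where $b_0$ is the intercept. If $\|b_1\|$ is below a small constant, then $\|\mathbf Xb\|\ge\sqrt M/2$. Otherwise $\mathbf Xb$ has independent Gaussian coordinates with variances bounded below, so $\mathbb P(\|\mathbf Xb\|\le2u\sqrt M)\le(Cu)^M$. A net of these $b$ with mesh $u/C$ has at most $(C/u)^d$ points. For a small fixed $u$, the union bound tends to zero.

Let $\gamma'>1$. For a unit vector $b\in\mathbb R^M$, the last $d-1$ coordinates of $\mathbf X^\top b$ are Gaussian with covariance at least $cI$. The same argument applies, with union bound $(C/u)^M(Cu)^{d-1}$.

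Finally, $\bar x$ lies in the range of $\widehat J$. On the event just obtained, $\widehat V^{(d)}-\widehat V_\tau\le(\tau/c)\widehat V^{(d)}$. ∎

**Lemma 2 (Limit of the pool variance).** *At the Gaussian transfer design, if $\gamma'<1$, then*
$$\sup_{F\in\mathcal G_\eta}|\mathbb E_F\widehat V^{(d)}-v(\gamma')|\le C\eta+o(1),$$
*where $C$ does not depend on $\eta$.*

*Proof.* Write the $d-1$ features as $\mu(S_j)+\Sigma(S_j)^{1/2}G_j$, with $G_j$ standard Gaussian and independent of $\mathbf S$. Replace them by $G_j$, and call the resulting pool variance $\widehat V^0$. As in Lemma 1(i), this changes $\mathbf X$ by at most $C\eta\sqrt M$ in norm, with probability tending to one. By (4) and Lemma 1(ii), $|\widehat V^{(d)}-\widehat V^0|\le C\eta$ with probability tending to one.

We evaluate $\widehat V^0$ by the leave-one-out method of random matrix theory. Let $G$ have rows $G_j^\top$, and put
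$$D=\operatorname{diag}(\sigma_j^2),\qquad H=G^\top D^{-1}G,\qquad Q=D^{-1}-D^{-1}GH^{-1}G^\top D^{-1}.$$
Use $2z-z^2/\sigma^2=\sigma^2-(z-\sigma^2)^2/\sigma^2$ in (4) and optimize over the slopes. This gives
$$\widehat V^0=\frac1M\sum_j\sigma_j^2-\min_{b_0}\frac1M(D\mathbf 1-b_0\mathbf 1)^\top Q\,(D\mathbf 1-b_0\mathbf 1).\tag{9}$$
Condition on $\mathbf S$. The law of $G$ is invariant under independent sign changes of its rows. Hence, for $y,y'\in\{\mathbf 1,D\mathbf 1\}$, the off-diagonal part of $y^\top Qy'/M$ has second moment at most $C\,\mathbb E\|Q\|_F^2/M^2\le C/M$.

By the Sherman–Morrison formula, $Q_{jj}=1/(\sigma_j^2+\ell_j)$, where $\ell_j=G_j^\top H_{-j}^{-1}G_j$ and $H_{-j}$ omits row $j$. With probability tending to one, $H_{-j}\succeq cMI$. On that event, $\ell_j$ has conditional variance at most $C/M$ given $H_{-j}$. By interlacing, its conditional mean is within $C/M$ of $\ell:=\operatorname{tr}H^{-1}\le C$. Since $0\le Q_{jj}\le\kappa$, we may replace $Q$ in (9) by $(D+\ell I)^{-1}$ at cost $o_p(1)$.

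Let $m=M^{-1}\sum_j(\sigma_j^2+\ell)^{-1}$. Minimizing over $b_0$ gives $\widehat V^0=1/m-\ell+o_p(1)$. The identity $\operatorname{tr}(DQ)=M-d+1$ gives $\ell m=\gamma'+o_p(1)$. Thus $m\widehat V^0=1-\gamma'+o_p(1)$ and $\ell=\gamma'\widehat V^0/(1-\gamma')+o_p(1)$, so
$$\frac1M\sum_j\frac{\widehat V^0}{(1-\gamma')\sigma_j^2+\gamma'\widehat V^0}=1+o_p(1).$$
This is the empirical version of (7). The law of $S$ is within $\eta$ of the central law in total variation. The uniform law of large numbers on $v\in[\kappa^{-1},\kappa]$ therefore gives $|\Psi(\widehat V^0,\gamma')|\le C\eta+o_p(1)$. Finally,
$$\partial_v\Psi=-\mathbb E\frac{\sigma^2}{\{(1-\gamma)\sigma^2+\gamma v\}^2},\qquad\partial_\gamma\Psi=\mathbb E\frac{(\sigma^2-v)^2}{\{(1-\gamma)\sigma^2+\gamma v\}^2}.\tag{10}$$
So $\partial_v\Psi\le-c$ on $[\kappa^{-1},\kappa]$, and $|\widehat V^0-v(\gamma')|\le C\eta+o_p(1)$. The claim follows because pool variances are bounded. ∎

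## B Minimax lower bound

**Proposition 1.** *Suppose $d/M\to\gamma'<\infty$, $s/\sqrt d\to\infty$ and $s\log M/n\to0$. For every fixed $\eta$ and $\tau>0$,*
$$\liminf_{n\to\infty}\ \inf_{\widehat\theta}\sup_{F\in\mathcal G_\eta}\Big\{n\,\mathbb E_F(\widehat\theta-\theta)^2-\mathbb E_F\widehat V_\tau-\frac nMV_t(F)\Big\}\ge0 .$$

We use three standard inequalities.

- **Poincaré** (Brascamp & Lieb, 1976). If a density equals $e^{-U}$ on a convex set and $U-\frac\lambda2\|\cdot\|^2$ is convex, then $\operatorname{Var}h\le\lambda^{-1}\mathbb E\|\nabla h\|^2$.
- **Matrix Hoeffding** (Tropp, 2012). The average of $M$ i.i.d. symmetric $d\times d$ matrices of bounded norm has expected distance $O(\sqrt{\log(2d)/M})$ from its mean, in operator norm.
- **van Trees** (Gill & Levit, 1995). Let $t$ have the *cosine prior* $L^{-1}\cos^2(\pi t/2L)$ on $[-L,L]$, in a smooth model with Fisher information $I(t)$. Every estimator of $\psi(t)$ has Bayes risk at least $(\mathbb E\psi')^2/(\mathbb EI+\pi^2/L^2)$.

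### B.1 A prior on designs

For $\omega=(a,A)\in\mathbb R^d\times\mathbb R^{d\times d}$, let $|\omega|=\|a\|+\|A\|$, and let $\|\omega\|_F$ be the Euclidean norm of all its entries. The design $P_\omega$ keeps the law of $S$ and has
$$\frac{dP_\omega}{dP_0}(X\mid S)=\exp\Big\{a^\top x+\frac{x^\top Ax}{\sigma^2(S)}-\psi(\omega,S)\Big\}.$$
The normalizer $\psi$ is convex in $\omega$. Choose a constant $\eta_1>0$ so small that, whenever $|\omega|\le\eta_1$, this conditional law is Gaussian with mean and covariance within $\eta/2$ of the central ones. Give $\omega$ the prior density
$$\nu(\omega)\propto\exp\{-M\|\omega\|_F^2/(2c_0^2)\}\,\chi(\omega),\qquad\chi(\omega)=(1-|\omega|/\eta_1)_+^2 .$$
Under the Gaussian factor alone, $\mathbb E|\omega|\le3c_0\sqrt{d/M}$. Fix $c_0>0$ so that this is at most $\eta_1/2$. The Gaussian mean of $\chi$ is then at least $1/4$, so $\mathbb E_\nu\|\nabla\log\chi\|_F^2\le C$. Therefore
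$$M^{-1}\nabla\log\nu(\omega)=-\omega/c_0^2+O_{L_2}(1/M).\tag{11}$$

Given $\omega$, draw the pool $\mathbf W$ from $P_\omega^{\otimes M}$. With $U=(\bar x,\widehat J)$, its likelihood ratio is $\exp\{M\langle\omega,U\rangle-\sum_j\psi(\omega,S_j)\}$. Hence, for a bounded scalar function $h$ of the pool,
$$\nabla_\omega\mathbb E_\omega h=M\,\mathbb E_\omega\big[h\,(U-\mathbb E_\omega[U\mid\mathbf S])\big].\tag{12}$$
Since $\chi$ is log-concave, the posterior of $\omega$ satisfies the Poincaré inequality with $\lambda=M/c_0^2$.

### B.2 Representing the hardest direction as a posterior mean

For $\mathbb R^d$-valued functions $h(\mathbf W)$ and $\phi(\omega)$, define
$$\mathcal Th(\omega)=\mathbb E_\omega h,\qquad\mathcal T^*\phi(\mathbf W)=\mathbb E[\phi\mid\mathbf W],\qquad\mathcal K=\mathcal T^*\mathcal T .$$
Write $\|h\|_*^2=\mathbb E\|h\|^2$ under the joint law of $(\omega,\mathbf W)$. The operator $\mathcal K$ is self-adjoint with $0\preceq\mathcal K\preceq I$, and it does not increase the supremum norm. Put $\widetilde J=\widehat J\,\mathbf 1\{\|\widehat J\|\le C_1\}$.

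The next lemma is a quantitative form of completeness. If a statistic has nearly zero mean under most designs, then so does its product with $\widetilde J$. The proof is an integration by parts in the spirit of the Stein–Haff identity (Haff, 1979).

**Lemma 3.** *If $\sup\|h\|=O(1)$, then*
$$|\mathbb E\,h^\top\bar x|\le C\|\mathcal Th\|_*+o(1),\qquad\|\mathcal T(\widetilde Jh)\|_*^2\le C\|\mathcal Th\|_*\|h\|_*+o(1).$$
*The constant $C$ does not depend on $\sup\|h\|$.*

*Proof.* Let $H=\mathcal Th$. By (12) and integration by parts against $\nu$,
$$\mathbb E\,h^\top(\bar x-\mathbb E_\omega[\bar x\mid\mathbf S])=\frac1M\sum_j\mathbb E\,\partial_{a_j}H_j=-\mathbb E\big[H^\top M^{-1}\nabla_a\log\nu\big].$$
There is no boundary term, because $\nu$ is Lipschitz with compact support. By (11), the right side is at most $C\|H\|_*$ in absolute value. Moreover, $\mathbb E_\omega[\bar x\mid\mathbf S]$ is within $O_{L_2}(M^{-1/2})$ of the bounded vector $\mathbb E_\omega x$, and $\mathbb E[h^\top\mathbb E_\omega x]=\mathbb E[H^\top\mathbb E_\omega x]$. This proves the first claim.

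For the second, put $\widetilde h=\widetilde Jh$ and $\widetilde H=\mathcal T\widetilde h$. Also put $\bar J=\mathbb E_\omega[\widehat J\mid\mathbf S]$ and $J_\omega=\mathbb E_\omega\widehat J$. Lemma 1(i) and the matrix Hoeffding inequality give
$$\|\widetilde H\|_*^2=\mathbb E\,h^\top\widetilde J\widetilde H=\mathbb E\,h^\top(\widehat J-\bar J)\widetilde H+\mathbb E\,H^\top J_\omega\widetilde H+o(1).$$
The second term is at most $C\|H\|_*\|h\|_*$. For the first term, apply (12), integrate by parts, and apply (12) again:
$$
\begin{aligned}
\mathbb E\,h^\top(\widehat J-\bar J)\widetilde H&=\frac1M\sum_{j,k}\mathbb E\big[\widetilde H_k\,\partial_{A_{jk}}H_j\big]\\
&=-\mathbb E\big[H^\top\mathbb E_\omega\{(\widehat J-\bar J)\widetilde h\}\big]-\mathbb E\big[H^\top(M^{-1}\nabla_A\log\nu)\widetilde H\big].
\end{aligned}
$$
We have $\mathbb E_\omega\|\widehat J-\bar J\|^2\le C$, $\|\widetilde h\|\le C_1\|h\|$ and $\|A\|\le\eta_1$. By Cauchy–Schwarz and (11), both terms are at most $C\|H\|_*\|h\|_*+o(1)$ in absolute value. ∎

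**Lemma 4 (Posterior representation).** *For every $\iota>0$ there are a constant $B$ and functions $\phi=\phi_n(\omega)\in\mathbb R^d$ such that, with $\bar\phi=\mathbb E[\phi\mid\mathbf W]$,*
$$\|\phi\|\le B,\qquad\limsup_n\|\bar\phi-g\|_*\le\iota^2,\qquad\|\operatorname{Cov}(\phi\mid\mathbf W)\|\le B/M .$$

*Proof.* For an integer $k$ that does not depend on $n$, put
$$\phi=\mathcal T\sum_{j=0}^{k-1}(I-\mathcal K)^jg,\qquad h=(I-\mathcal K)^kg .$$
Then $g-\bar\phi=h$. By (8), $g$ is bounded, so $\phi$ and $h$ are bounded uniformly in $n$.

*Approximation.* The spectral theorem for $\mathcal K$ gives
$$\|h\|_*\le\|g\|_*,\qquad\|\mathcal Th\|_*^2\le\frac{\|g\|_*^2}{2k},\qquad\|h\|_*^2\le\mathbb E\,h^\top g.$$
Given $\delta>0$, choose a polynomial $q$ within $\delta$ of $z\mapsto1/(z+\tau)$ on $[0,C_1]$. Then $\|g-q(\widetilde J)\bar x\|_*\le C\delta+o(1)$, and so
$$\|h\|_*^2\le C\delta+\sum_{j\le\deg q}|q_j|\,\big|\mathbb E(\widetilde J^jh)^\top\bar x\big|+o(1).$$
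Apply the second part of Lemma 3 $j$ times and the first part once. The $j$th expectation is then at most $C_jk^{-2^{-j-1}}+o(1)$ in absolute value, where $C_j$ does not depend on $k$. Choosing $\delta$ small and then $k$ large proves the approximation.

*Covariance.* Call a bounded function of the pool *smooth* if, for each fixed $\mathbf S$, it is a Lipschitz function of $U$ in the norm $\|\cdot\|_F$, with constants uniform in $n$ and $\mathbf S$. The function $g$ is smooth, because for two pools
$$g-g'=(\widehat J+\tau I)^{-1}\{(\bar x-\bar x')-(\widehat J-\widehat J')g'\}.$$
We show that $\mathcal K$ preserves smoothness.

The differential of $\mathbf X\mapsto U$ has squared norm at most $C(1+\|\widehat J\|)/M$. Apply the Poincaré inequality to the Gaussian features given $\mathbf S$. Every scalar $O(1)$-Lipschitz function of $U$ then has expected conditional variance at most $C/M$. Let $h_1$ be smooth, and let $b$ and $\dot\omega$ be unit vectors. By (12), the derivative of $b^\top\mathcal Th_1$ along $\dot\omega$ is
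$$M\,\mathbb E_\omega\operatorname{Cov}_\omega(b^\top h_1,\langle\dot\omega,U\rangle\mid\mathbf S)=O(1).$$
Thus $\mathcal Th_1$ is $O(1)$-Lipschitz in $\omega$.

Conversely, let $\phi_1$ be bounded and $O(1)$-Lipschitz in $\omega$. The posterior Poincaré inequality, which holds for arbitrary values of $U$, gives
$$\operatorname{Var}(b^\top\phi_1\mid\mathbf W)\le C/M.\tag{13}$$
The derivative of $b^\top\mathcal T^*\phi_1$ along a unit direction $\dot U$ is $M\operatorname{Cov}(b^\top\phi_1,\langle\omega,\dot U\rangle\mid\mathbf W)=O(1)$. Thus $\mathcal T^*\phi_1$ is smooth.

It follows that $\phi$ is $O(1)$-Lipschitz, and (13) completes the proof. ∎

### B.3 Sparse rounding and the labels

Fix $L$ and $\iota$, and take $\phi$ from Lemma 4. Let $f_0=S+(1,X)^\top\beta^0$ and $\alpha=(\sqrt d/s)^{1/2}\to0$. For $|t|\le L$, we round $t\phi(\omega)$ at random to a sparse vector $b$, as in Maurey's empirical method (Pisier, 1981).

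If $|t\phi_j|\ge\alpha$, set $b_j=t\phi_j$. Otherwise set $b_j=\alpha\operatorname{sgn}(t\phi_j)$ with probability $|t\phi_j|/\alpha$, and $b_j=0$ with the remaining probability. Given $\omega$, these choices are independent of each other and of the pool. The errors $z_j=b_j-t\phi_j$ satisfy
$$\mathbb E[z_j\mid\omega]=0,\qquad|z_j|\le\alpha,\qquad\mathbb E[z_j^2\mid\omega]\le\alpha|t\phi_j|.\tag{14}$$
Since $\|\phi\|_1\le B\sqrt d$,
$$\mathbb E\|b\|_0\le LB\sqrt d/\alpha=o(s),\qquad\mathbb E\|b\|^2\le L^2B^2+\alpha LB\sqrt d=o(s).\tag{15}$$

Put $\beta=\beta^0+b/\sqrt n$, padding $b$ with zeros, and put $y_j=x_j^\top b/(\sigma_j\sqrt n)$. Generate the labels as $Y_i=f_0(W_i)+\sigma_iR_i$. If $|y_i|\le1$, then $R_i\in\{-1,1\}$ has mean $y_i$. Otherwise $R_i=y_i$. By Hoeffding's lemma, (2) holds with this $\beta$.

We compare these labels with *ideal labels*, which depend on the pool and $t$ only. Let $\bar y_j=t\,x_j^\top\bar\phi/(\sigma_j\sqrt n)$. The variable $x_j^\top\phi$ is sub-Gaussian with a bounded constant, and by Jensen's inequality so is $x_j^\top\bar\phi$. Since $\log M=o(n)$, there are $\epsilon_n\to0$ such that
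$$\mathcal H=\Big\{\|\widehat J\|\le C_1,\ \ \max_{j\le M}\frac{L|x_j^\top\bar\phi|}{\sigma_j\sqrt n}\le\epsilon_n\Big\}$$
has probability tending to one. The ideal $R_i$ are independent signs, with means $\bar y_i$ on $\mathcal H$ and means zero off $\mathcal H$. Write $\mathbb E^\circ$ for expectation with ideal labels.

**Lemma 5 (The labels see only the posterior mean).** *Let $\Lambda(\omega,\mathbf W)$ be symmetric in the pool points, with $\mathbb E\Lambda^2\le C$, and let $|\Phi(\mathbf W,R)|\le1$. Then $\mathbb E[\Lambda\Phi]-\mathbb E^\circ[\Lambda\Phi]\to0$, uniformly in $\Lambda$, $\Phi$ and $|t|\le L$.*

*Proof.* We use the second-moment method for sparse mixtures (see Ingster et al., 2010). By truncation and scaling, assume $|\Lambda|\le1$. By (15), $\max_{j\le M}|y_j|=O_p(\sqrt{s\log M/n})=o_p(1)$. At cost $o(1)$, multiply $\Lambda$ by the indicator of $\mathcal H\cap\{\max_{j\le M}|y_j|\le1\}$. The new weight also depends on $b$, and it is still symmetric.

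On this event, the likelihood ratio of true to ideal labels is
$$\prod_{i\le n}\Big\{1+\frac{(y_i-\bar y_i)(R_i-\bar y_i)}{1-\bar y_i^2}\Big\}.$$
For $I\subseteq[M]$, let $c_I=\mathbb E[\Lambda\prod_{i\in I}(y_i-\bar y_i)\mid\mathbf W]$. Expand the product and use Cauchy–Schwarz and orthogonality under the ideal law. For large $n$,
$$|\mathbb E[\Lambda\Phi]-\mathbb E^\circ[\Lambda\Phi]|^2\le\sum_{\emptyset\ne I\subseteq[n]}2^{|I|}\,\mathbb Ec_I^2\le\sum_{\emptyset\ne I\subseteq[M]}\Big(\frac{2n}M\Big)^{|I|}\mathbb Ec_I^2.\tag{16}$$
The last step holds because $\mathbb Ec_I^2$ depends only on $|I|$, and $\binom nk\le(n/M)^k\binom Mk$.

Let $\xi=b-t\bar\phi$ and $T_k=\mathbb E[\Lambda\xi^{\otimes k}\mid\mathbf W]$. Passing from subsets to ordered tuples, and allowing repeated indices, gives
$$\sum_{|I|=k}c_I^2\le\frac{(M/n)^k}{k!}\langle T_k,\widehat J^{\otimes k}T_k\rangle\le\frac{(C_1M/n)^k}{k!}\|T_k\|_F^2 .$$
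Let primes denote a copy of $(\omega,b)$ that is conditionally independent given $\mathbf W$. Since $\|T_k\|_F^2=\mathbb E[\Lambda\Lambda'(\xi^\top\xi')^k\mid\mathbf W]$, the right side of (16) is at most
$$\mathbb E\big[\Lambda\Lambda'(e^{2C_1\xi^\top\xi'}-1)\big]\le\mathbb E\big|e^{2C_1\xi^\top\xi'}-1\big|.\tag{17}$$

Write $\xi=\zeta+z$ with $\zeta=t(\phi-\bar\phi)$, so that
$$\xi^\top\xi'=\zeta^\top\zeta'+\sum_j(\zeta_jz_j'+\zeta_j'z_j+z_jz_j').$$
The term $\zeta^\top\zeta'$ is bounded. Its second moment is $t^4\,\mathbb E\|\operatorname{Cov}(\phi\mid\mathbf W)\|_F^2\le L^4B^2d/M^2\to0$.

Given $(\mathbf W,\omega,\omega')$, the other summands are independent, centred and bounded by $C\alpha$. By (14), their total variance is at most
$$\alpha^2\Big(\|\zeta\|^2+\|\zeta'\|^2+t^2\sum_j|\phi_j\phi_j'|\Big)\le C\alpha^2 .$$
For fixed $\lambda$ and large $n$, their sum therefore has moment generating function at most $e^{C\lambda^2\alpha^2}$. Thus $\xi^\top\xi'$ tends to zero in probability and has bounded exponential moments of each order. Hence (17) tends to zero. ∎

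### B.4 Proof of Proposition 1

*The full prior.* Let $t$ and $u$ have independent cosine priors on $[-L,L]$, independent of $\omega\sim\nu$. Draw $b$ and the labels as in B.3, but use the design
$$P_{\omega,u}\propto e^{uf_0/\sqrt M}P_\omega.$$
This extra tilt will produce the term $V_t/M$. It keeps $X\mid S$ Gaussian with the same covariance and moves its mean by $O(M^{-1/2})$. It changes the law of $S$ by $O(1/M)$ in $\chi^2$-divergence.

The variable $f_0$ is uniformly sub-Gaussian. So the symmetric likelihood ratio $\Lambda_u=dP_{\omega,u}^{\otimes M}/dP_\omega^{\otimes M}$ satisfies
$$\mathbb E_\omega\Lambda_u^2=\{1+O(u^2/M)\}^M\le C_L.\tag{18}$$
Events of vanishing probability at $u=0$ therefore have vanishing probability for all $|u|\le L$.

By (15), the event $\mathcal B=\{\|b\|_0\le s/2,\ \|b\|^2\le s\}$ has probability tending to one. On $\mathcal B$ and for large $n$, the resulting law $F$ lies in $\mathcal G_\eta$. It has $V_t(F)=V_{\omega,u}+o(1)$, where $V_{\omega,u}$ is the variance of $f_0$ under $P_{\omega,u}$.

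*Reduction to ideal labels.* Let $\bar f_0=M^{-1}\sum_jf_0(W_j)$, and define
$$\Theta=\sqrt n(\theta-\bar f_0),\qquad\Xi=\sqrt n(\mathbb E_{\omega,u}f_0-\bar f_0),\qquad\Theta^\circ=\Xi+t\,\bar x^\top\bar\phi .$$
Then
$$\Theta-\Theta^\circ=(\mathbb E_{\omega,u}x-\bar x)^\top b+\bar x^\top\xi .$$
The first term has second moment at most $C\,\mathbb E\|b\|^2/M\to0$. At $u=0$, the second has conditional second moment at most $\|\bar x\|^2(L^2B/M+\alpha^2)$ given $\mathbf W$. Hence $\Theta-\Theta^\circ=o_p(1)$. Also $\mathbb E(\Theta^\circ)^4=O(1)$.

Take any estimator and put $\widehat\Theta=\sqrt n(\widehat\theta-\bar f_0)$. Let $[\cdot]_K$ denote clipping to $[-K,K]$. Then
$$\mathbb E\big[\mathbf 1_{\mathcal B}(\widehat\Theta-\Theta)^2\big]\ge\mathbb E\big([\widehat\Theta]_K-[\Theta^\circ]_K\big)^2-o(1)=\mathbb E^\circ\big([\widehat\Theta]_K-[\Theta^\circ]_K\big)^2-o(1).$$
For the equality, fix $(t,u)$, expand the square, and apply Lemma 5 with the weights $\Lambda_u[\Theta^\circ]_K^{\,j}$ for $j=0,1,2$. The fourth-moment bound gives $\mathbb E(\Theta^\circ-[\Theta^\circ]_K)^2\le C/K^2$. Letting $K\to\infty$ after $n\to\infty$, we obtain
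$$\mathbb E\big[\mathbf 1_{\mathcal B}\,n(\widehat\theta-\theta)^2\big]\ge\mathbb E^\circ\operatorname{Var}^\circ(\Theta^\circ\mid\mathbf W,R)-o(1).\tag{19}$$

*The ideal Bayes risk.* With ideal labels, $t$ and $(\omega,u)$ are independent given the data. The main term in (19) therefore equals
$$\mathbb E\operatorname{Var}(\Xi\mid\mathbf W)+\mathbb E^\circ\big[(\bar x^\top\bar\phi)^2\operatorname{Var}^\circ(t\mid\mathbf W,R)\big].$$
We bound both parts by the van Trees inequality, together with $y^2/z\ge2y-z$ for $z>0$.

For the first part, reveal $\omega$. The information about $u$ is $V_{\omega,u}$, and the derivative of $\mathbb E_{\omega,u}f_0$ in $u$ is $V_{\omega,u}/\sqrt M$. So
$$\mathbb E\operatorname{Var}(\Xi\mid\mathbf W)\ge\frac nM\Big(\mathbb EV_{\omega,u}-\frac{\pi^2}{L^2}\Big).$$

For the second part, let $\mathcal H'=\mathcal H\cap\{\|\bar\phi-g\|\le\iota\}$. By Lemma 4 and (18), its complement has probability at most $C_L^{1/2}\iota+o(1)$. On $\mathcal H'$, the information about $t$ given $\mathbf W$ is at most
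$$\frac1{1-\epsilon_n^2}\cdot\frac1n\sum_{i\le n}\frac{(x_i^\top\bar\phi)^2}{\sigma_i^2}.$$
Both $\bar\phi$ and $\mathcal H'$ are symmetric in the pool. In expectation, we may therefore replace this gold average by the pool average $\bar\phi^\top\widehat J\bar\phi$. The second part is thus at least
$$\mathbb E\big[\mathbf 1_{\mathcal H'}(2\bar x^\top\bar\phi-\bar\phi^\top\widehat J\bar\phi)\big]-\frac{\pi^2}{L^2}-o(1)\ \ge\ \mathbb E\widehat V_\tau-C'\iota-\frac{\pi^2}{L^2}-o(1).$$
The last step uses (8). The constant $C'$ depends on $L$ and $\tau$ but not on $\iota$.

Substitute both bounds into (19). The prior average, restricted to $\mathcal B$, of the quantity in braces in Proposition 1 is at least $-C'\iota-2\pi^2/L^2-o(1)$. The same bound holds for its supremum over $\mathcal G_\eta$. Let $\iota\to0$ and then $L\to\infty$. ∎

**Remark 4 (Gaussian noise).** If $N=O(n)$, take $R_i\sim N(y_i,1)$ and ideal labels $R_i\sim N(\bar y_i,1)$. Let $\widehat J_n$ be the gold-sample analogue of $\widehat J$. The first bound in (16) becomes $\sum_{k\ge1}\mathbb E\langle T_k,\widehat J_n^{\otimes k}T_k\rangle/k!$. Since $\widehat J_n\preceq(M/n)\widehat J$, this gives (17) with another constant. The information about $t$ is $\bar\phi^\top\widehat J_n\bar\phi$, and the rest of the proof is unchanged.

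## C Proofs of main results

*Proof of Theorem 2.* Take $d=\min(p,2M)+1$. If $\gamma<1$, this uses all features for large $n$. If $\gamma>1$, the vectors $x_j$ are almost surely linearly independent for large $n$. In both cases $\widehat V^{(d)}=\widehat V_M$. Proposition 1 and Lemma 1(ii) give the lower bound on letting $\tau\to0$.

For the upper bound, Theorem 1, (5) and the choice of $n_1$ give, uniformly on $\mathcal G_\eta$,
$$n\operatorname{MSE}(\widehat\theta_{\rm PB})\le\mathbb E\widehat V_{M_2}+\frac nMV_t+o(1).\tag{20}$$
It remains to show that $\mathbb E\widehat V_{M_2}\le\mathbb E\widehat V_M+o(1)$. For $\gamma>1$, both expectations equal $\mathbb E\sigma^2(S)$.

For $\gamma<1$, let $b$ be the maximizer in (4) for the smaller pool on the event of Lemma 1(ii), and zero otherwise. This vector is bounded and independent of the $n_1$ omitted points. Inserting it into (4) for the full pool gives
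$$\mathbb E\widehat V_M\ge\frac{M_2}M\,\mathbb E\widehat V_{M_2}-C\frac{n_1}M-o(1),$$
which suffices because $n_1=o(M)$. ∎

*Proof of Theorem 3.* We have $\Psi(\kappa^{-1},\gamma)\ge0\ge\Psi(\kappa,\gamma)$. Together with (10) and the implicit function theorem, this gives the existence, uniqueness, continuity and monotonicity of $v$. The endpoint values follow directly from (7). On $\mathcal G_\eta$ we have $V_t(F)=V_s+V_\delta+O(\eta)$.

For $\gamma<1$, combine Theorem 2 with Lemma 2 at $d=p+1$.

For $\gamma\ge1$, the upper bound follows from (20) and $\mathbb E_F\widehat V_{M_2}\le\mathbb E_F\sigma^2(S)\le v(1)+C\eta$. For the lower bound, fix $0<\gamma'<1$ and take $d=\lfloor\gamma'M\rfloor$. Proposition 1 and Lemmas 1 and 2 give the lower bound with $v(\gamma')$, after letting $\tau\to0$ and $\eta\to0$. Now let $\gamma'\to1$. ∎

*Proof of Corollary 1.* Theorem 4 of Vadlamani et al. (2026) and its proof show that $K$-fold TC-Cross-PPI++ with power parameter $N/M$ satisfies
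$$0\le\operatorname{MSE}-\frac{\mathbb E\varepsilon^2}n-\frac{V_t}M\le K\frac{N}{nM}\,r_n,$$
where $r_n$ is the foldwise prediction risk of the correction. By (5) and (6), $r_n\to0$ uniformly on $\mathcal G_\eta$. The largest value of $\mathbb E\varepsilon^2$ on $\mathcal G_\eta$ is $v(1)+O(\eta)$. So $n$ times the worst-case risk is
$$v(1)+\frac nM(V_s+V_\delta)+O(\eta)+o(1).$$
By Theorem 3, this matches the minimax risk exactly when $v(\gamma)=v(1)$, that is, when $\gamma\ge1$ or $\sigma(S)$ is almost surely constant. ∎
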